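# The null tail of the Jarque–Bera statistic in regression: leverages, outliers and a formula for the whole support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Jarque–Bera statistic $\mathrm{JB}_n$ of the residuals from a Gaussian linear regression with $k$ regressors, including an intercept. First, for every sequence of designs with $k=o(\sqrt n)$, we give a formula for $P(\mathrm{JB}_n>x)$ whose relative error tends to zero uniformly over the whole support. Nothing is assumed about the leverages. Both the formula and the $\chi^2_2$ limit can fail when $k$ is of order $\sqrt n$. Second, for the same designs and all thresholds $x=o(n)$, the test rejects on the same samples as a test computed from the unobserved errors, up to a vanishing fraction of its size. Third, for these designs we find the exact range in which chi-squared $p$-values are accurate, and show that beyond $x\approx2.576\,n^{1/3}$ a false rejection is driven by one outlying residual. When $k\le(1-\delta)n$ we obtain a weaker, logarithmic formula for the far tail, away from the endpoint.

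## 1 Introduction

Consider a linear regression with $n$ observations, a fixed design of rank $k$ whose column space contains the constant vector, and errors proportional to $\xi\sim N(0,I_n)$. Let $H$ be the hat matrix, $h_i=H_{ii}$ the leverages, and $M=I_n-H$. The standardised residuals are $Z=\sqrt n\,M\xi/\|M\xi\|$. With $S_n=n^{-1}\sum Z_i^3$ and $K_n=n^{-1}\sum Z_i^4$, the statistic of Jarque and Bera (1987) is
$$\mathrm{JB}_n=\frac n6\Bigl\{S_n^2+\tfrac14(K_n-3)^2\Bigr\}.$$
An observed value $x$ is usually assigned the $p$-value $e^{-x/2}$. The limit theorem behind this practice concerns bounded $x$, while the support extends to a point $J_n^+$ of order $n^3$.

For $k=1$, Lawford (2026) finds $J_n^+$, the tail at $J_n^+$ for fixed $n$, and the exact laws for $n\le5$. He leaves regression open, because the law then depends on how the residual space lies relative to the coordinate axes. We determine the tail, to relative error $o(1)$, at every point of the support and for every design with $k=o(\sqrt n)$ (Theorem 1).

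The design enters in two ways. The dispersion of the leverages shifts the kurtosis. In addition, each observation of low leverage gives a local maximum of $\mathrm{JB}_n$ on the residual sphere, and the far tail is a sum of terms attached to these maxima. The main difficulty is that residuals are neither independent nor exchangeable. We use an $L^1$ Poincaré inequality to show that a suitable rare event for the errors is almost a function of the residuals (Theorem 2). This covers $x=o(n)$. Larger $x$ are treated directly on the sphere. Section 5 draws the consequences for $p$-values and treats $k$ proportional to $n$ on the logarithmic scale.

Finite-sample calibration has mostly relied on simulation (Deb and Sefton, 1996; Lawford, 2005; Wuertz and Katzgraber, 2005). Anscombe (1961) studied the moments of residual skewness and kurtosis. White and MacDonald (1980) showed that residuals may replace errors in the limit law, and the role of Hermite polynomials is explained by Kiefer and Salmon (1983) and Bontemps and Meddahi (2005).

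The competition between a collective deviation and one large summand goes back to Nagaev (1969), for independent scalar variables with Weibull-type tails; see also Brosset et al. (2020). Chatterjee (2017) and Gradenigo et al. (2019) study it under an exchangeable constraint, and the latter describe a first-order transition on the scale that occurs here. For $\ell_q$ norms on a full $\ell_p$ sphere, Kabluchko et al. (2019) prove large deviation principles, and Kaufmann (2021) gives sharp asymptotics when $q<p$.

The existence of a transition is therefore expected, and Section 4.1 adapts Nagaev's programme to a bivariate sum. What we add is a sharp theory for an arbitrary residual subspace: the comparison of rare events for residuals and errors, the dependence on the leverages, and uniformity up to the design-dependent endpoint.

## 2 The residual sphere and the local maxima of $\mathrm{JB}_n$

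Put $\nu=n-k$, let $V$ be the range of $M$, and let $\Omega=\{z\in V:\|z\|^2=n\}$. Then $Z$ is uniform on $\Omega$. We write $|\cdot|$ for the norm in $\mathbb R^2$ and $p_r(z)=\sum z_j^r$. The letters $C,c$ denote positive constants that do not depend on $n$. Define
$$\psi(t)=\bigl(2(t^3-3t),\ t^4-6t^2+3\bigr),\qquad \Psi(z)=\sum_j\psi(z_j),\qquad \Phi(z)=\bigl(2p_3(z),p_4(z)\bigr).$$
On $\Omega$ we have $\Psi=\Phi-(0,3n)$, and $R=|\Psi|$ equals $(24n\,\mathrm{JB}_n)^{1/2}$. Throughout,
$$y=(24nx)^{1/2},\qquad \mu=\frac{3n^2}{\nu^2}\sum_i\Bigl(h_i-\frac kn\Bigr)^2,\qquad m=(0,\mu).$$
Thus $\mathrm{JB}_n>x$ means $R>y$. If $k=o(\sqrt n)$, then $\mu=3\sum h_i^2+o(1)=o(\sqrt n)$.

**Lemma 1.** *Suppose $\nu\ge\delta n$ for a fixed $\delta>0$.*

*(i) For a unit vector $v\in V$, write $Z=\pm\sqrt s\,v+\sigma Z'$ with $Z'\perp v$ and $\sigma^2=1-s/n$. The sign, $s$ and $Z'$ are independent, and $Z'$ is the standardised residual vector of the design augmented by $v$. Uniformly as $t\to\infty$ with $t<n$,*
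$$\beta(t):=P(s>t)\sim\Bigl(\frac{2n}{\pi\nu t}\Bigr)^{1/2}\Bigl(1-\frac tn\Bigr)^{(\nu-1)/2}.\tag{1}$$

*(ii) For a large constant $C$, call $z\in\Omega$ typical if $\|z\|_6^6\le Cn$ and $|\Psi(z)-m|\le C\sqrt n$. The typical set has probability at least $1/2$. The angle $\alpha$ and the distance $D$ from $Z$ to this set satisfy $P(\alpha>a)\le\beta(n\sin^2a)$ for $0\le a\le\pi/2$, and $\mathrm E\,e^{cD^2}\le C$.*

*(iii) If $\|z\|_6^6\le Cn$ and $d\in\mathbb R^n$, then*
$$|\Phi(z+d)-\Phi(z)|\le C(\sqrt n\,\|d\|+\|d\|_4^4),\tag{2}$$
$$|\Phi(z+d)-\Phi(z)-\Phi(d)|\le C(\sqrt n\,\|d\|+n^{1/6}\|d\|^3).\tag{3}$$

*Proof.* Part (i) follows from rotational invariance, since $s/n$ has the $\mathrm{Beta}\{\frac12,\frac12(\nu-1)\}$ law.

For (ii), $\mathrm EZ_j^4=3n^2(1-h_j)^2/\{\nu(\nu+2)\}$ gives $\mathrm E\Psi(Z)=m+O(1)$. Also $\mathrm E\|Z\|_6^6=O(n)$, so the spherical Poincaré inequality gives $\mathrm E|\Psi(Z)-m|^2=O(n)$. Markov's inequality proves the first claim. By Lévy's isoperimetric inequality (Ledoux, 2001), every neighbourhood of a set of measure at least $1/2$ has at least the measure of the same neighbourhood of a hemisphere. This gives the other two claims.

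For (iii), expand and use the Cauchy–Schwarz inequality. In (2), coordinate $j$ contributes at most $C\{(1+|z_j|^3)|d_j|+d_j^4\}$. In (3), use also $\|z\|_\infty\le Cn^{1/6}$. ∎

For $h_i<1$ put
$$v_i=M\mathbf e_i/(1-h_i)^{1/2}=(1-h_i)^{1/2}\mathbf e_i+a_i .$$
Here $a_i$ has $i$th coordinate zero and $\|a_i\|^2=h_i$. A vector of $V$ orthogonal to $v_i$ also has $i$th coordinate zero. Let
$$\mathcal I=\{i:h_i\le k^{1/2}n^{-3/4}\},\qquad J_i=\max\{\mathrm{JB}_n(z):z\in\Omega,\ z_i^2\ge n/2\}\quad(i\in\mathcal I),$$
and $R_i=(24nJ_i)^{1/2}$. When $k=o(\sqrt n)$, the identity $\sum h_i=k$ gives three facts that we use repeatedly:

- only $o(n)$ indices lie outside $\mathcal I$;
- $h_i=o(n^{-1/2})$ on $\mathcal I$, and $nh_i/k\to\infty$ off $\mathcal I$;
- at least $n/2$ indices have $h_i\le2k/n$, and for large $n$ these lie in $\mathcal I$.

**Proposition 1 (Local maxima).** *Let $k=o(\sqrt n)$. Uniformly in $i\in\mathcal I$, the value $J_i$ is attained at a stationary point $\sqrt n\,u^*$ of $\mathrm{JB}_n$ on $\Omega$ with $\|u^*-v_i\|=O(n^{-3/4})$, and*
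$$R_i^{1/2}=n(1-h_i)-\tfrac12+o(1).$$

*Proof.* For unit vectors $u\in V$ with $p_4(u)\ge1/4$,
$$R(\sqrt n\,u)=n^2p_4+n\,\chi_n(p_3,p_4),\tag{4}$$
where $\chi_n(p_3,p_4)\to2p_3^2/p_4-3$ uniformly, together with its derivatives. Write $h=h_i$. Since $p_4(v_i)=(1-h)^2+O(h^2)$, we get $R(\sqrt n\,v_i)=n^2(1-h)^2-n+o(n)$.

A maximiser $u^*$ with $u_i^*>0$ therefore has $u_i^{*2}\ge p_4(u^*)\to1$. It is interior to the constraint set, and so is stationary. Write $u^*=tv_i+\sigma W$ with $W\perp v_i$ a unit vector. Then $\sigma\to0$ and
$$p_4(u^*)-p_4(v_i)=-\{2+o(1)\}\sigma^2+O(\sigma h^{3/2}),$$
while $\chi_n$ changes by $O(\sigma)$. Maximality forces $\sigma=O(h^{3/2}+n^{-1})=O(n^{-3/4})$. Hence $R_i-R(\sqrt n\,v_i)=O(\sqrt n)$. ∎

## 3 A formula for the tail

The formula has two terms. The term for samples without an outlier is
$$T_n^0(x)=\frac{e^{-x/2}}{2\pi}\int_0^{2\pi}\exp\Bigl\{\mu\Bigl(\frac{x}{24n}\Bigr)^{1/2}\cos\phi+\Bigl(\frac{3x^3}{2n}\Bigr)^{1/2}(3\cos\phi-\cos^3\phi)\Bigr\}\,d\phi .$$
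For $x\ge2n^{1/3}$ let $w=w(x)$ be the largest root of
$$w^2+6n/w=(24nx)^{1/2},$$
and put $q=n/w^3$ and $w_i=w(J_i)$. Then $x/n^{1/3}=(1+6q)^2/(24q^{4/3})$ and $q<1/7$. The term for samples with one outlier is
$$T_n^1(x)=\Bigl\{\frac{2(1+6q)}{\pi w(1-3q)}\Bigr\}^{1/2}\exp\Bigl(\frac{\mu}{4w}-\frac{3n}{4w^2}+\frac{9q}2\Bigr)\sum_{i\in\mathcal I}\Bigl(\frac{w_i-w}{w_i+2}\Bigr)_+^{(\nu-1)/2}.\tag{5}$$
Finally let
$$T_n(x)=T_n^0(x)\,\mathbf 1\{x\le3n^{1/3}\}+T_n^1(x)\,\mathbf 1\{x\ge2n^{1/3}\}.$$

**Theorem 1 (Tail on the whole support).** *For every sequence of designs with an intercept and $k=o(\sqrt n)$,*
$$\sup_{0\le x<J_n^+}\Bigl|\frac{P(\mathrm{JB}_n>x)}{T_n(x)}-1\Bigr|\to0 .$$
*Moreover $J_n^+=\max_{i\in\mathcal I}J_i$ for large $n$, so that*
$$J_n^+=\frac{\{n(1-\min_ih_i)-\frac12+o(1)\}^4}{24n}.$$

**Theorem 2 (Residuals and errors).** *For the same designs and any $0\le x=o(n)$, the symmetric difference of the events $\{\mathrm{JB}_n>x\}$ and $\{|\Psi(\xi)+m|^2>24nx\}$ has probability $o\{P(\mathrm{JB}_n>x)\}$.*

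**Remark 1.** By Proposition 1, $w_i=n(1-h_i)-\frac12+o(1)$. For $x\le(1-\delta)J_n^+$ the $o(1)$ may be dropped, so only the leverages are needed. For $x=o(n)$ we have $w=o(\sqrt n)$, and the sum in (5) is asymptotic to $ne^{-1-w/2}$.

The two terms exchange dominance at $q=1/12$, that is, at $x/n^{1/3}$ equal to
$$\gamma_*=\tfrac98\,12^{1/3}\approx2.576 .$$
Near each cut-off in $T_n$, the term being switched is negligible.

## 4 Proofs in the three ranges

It suffices to prove $P(\mathrm{JB}_n>x)\sim T_n(x)$ along an arbitrary sequence $x=x_n<J_n^+$. Since $R\le n^2+O(n^{3/2})$, we may pass to a subsequence in one of three ranges:

- (A) $x=o(n)$;
- (B) $x\ge cn$ and $w\le(1-c)n$;
- (C) $w/n\to1$.

Throughout this section $k=o(\sqrt n)$.

### 4.1 Range (A): independent errors

Put $G=\Psi(\xi)$, $F(y)=P(|G+m|>y)$ and $b=\max(n^{1/3},y^{1/2})=o(\sqrt n)$. The vector $\psi(\xi_1)$ has mean zero and covariance $24I_2$, and
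$$\kappa(\theta):=\tfrac16\mathrm E\{\theta\cdot\psi(\xi_1)\}^3=432\,\theta_1^2\theta_2+288\,\theta_2^3 .$$
Let $\varphi$ be the $N(0,24nI_2)$ density.

**Lemma 2.** *Let $n'\in\{n-1,n\}$, $G'=\sum_{j\le n'}\psi(\xi_j)$ and $B_s=\{\max_{j\le n'}\xi_j^2\le s\}$. The following hold uniformly for $s\ge n^{1/4}$ and $0\le r\le\min\{Cn^{-1/3},1/(3s)\}$.*

*(i) For $\ell\ge0$, $\ P(|G'|>\ell,\,B_s)\le C(1+r\ell)^{1/2}e^{-r\ell+12nr^2}$.*

*(ii) If $a\in\mathbb R^2$ and $y-|a|=24nr$, then*
$$P(|G'+a|>y,\,B_s)\sim\int_{|v+a|>y}\varphi(v)\,e^{n\kappa(rv/|v|)}\,dv .$$

*Proof.* We have $|\psi(t)|\le t^4+9$, so $|\theta\cdot\psi(t)|\le t^2/3+9r$ when $|\theta|\le r$ and $t^2\le s$. Hence $Q(\theta)=\mathrm E\{e^{\theta\cdot\psi(\xi_1)};\xi_1^2\le s\}$ has bounded derivatives of each order on $|\theta|\le r$. For $|\theta|=r$, Taylor's formula gives
$$n'\log Q(\theta)=12nr^2+n\kappa(\theta)+o(1),\qquad n\kappa(\theta)=O(1).$$
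Under the tilted product law $P_\theta$ the summands have bounded third moments. The sum $G'$ has mean $24n\theta+O(n^{1/3})$ and covariance $24n\{I_2+O(n^{-1/3})\}$.

Write $\operatorname{av}$ for the average over $|\theta|=r$. Then $\operatorname{av}e^{\theta\cdot v}=I_0(r|v|)$, where the Bessel function $I_0(t)\asymp e^t(1+t)^{-1/2}$ is increasing. For any Borel set $\mathcal A$,
$$P(G'\in\mathcal A,\,B_s)=\operatorname{av}\Bigl[Q(\theta)^{n'}\,\mathrm E_\theta\frac{\mathbf 1_{\mathcal A}(G')}{I_0(r|G'|)}\Bigr].\tag{6}$$
This proves (i).

For (ii), take $\mathcal A=\{|v+a|>y\}$ and $\lambda=24nr^2$. The function inside the expectation is at most $1/I_0(\lambda)$, and its upper level sets are differences of convex sets. For independent, identically distributed planar vectors with bounded standardised third moments, the normal approximation has error $O(n^{-1/2})$ uniformly over convex sets (Sazonov, 1968).

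On $|v-24n\theta|\le\sqrt n\log n$, the approximating normal density is $\{1+o(1)\}\varphi(v-24n\theta)$. Both densities have mass $O(1/n)$ elsewhere. So (6) equals
$$\{1+o(1)\}\int_{\mathcal A}\varphi(v)\,\frac{\operatorname{av}e^{\theta\cdot v+n\kappa(\theta)}}{\operatorname{av}e^{\theta\cdot v}}\,dv+O\{n^{-1/2}(1+\lambda)^{1/2}e^{-\lambda/2}\}.$$
The set $\mathcal A$ contains a half-plane at distance $24nr$ from the origin, so $\int_{\mathcal A}\varphi\ge c(1+\lambda)^{-1/2}e^{-\lambda/2}$. Since $\lambda=O(n^{1/3})$, the remainder is negligible.

For $v\in\mathcal A$, the angle between $\theta$ and $v$ has mean $O\{(1+\lambda)^{-1/2}\}$ under the weight $e^{\theta\cdot v}$. The ratio of averages thus differs from $e^{n\kappa(rv/|v|)}$ by $O\{nr^3(1+\lambda)^{-1/2}\}=o(1)$. ∎

**Proposition 2.** *In range (A), $F(y)\sim T_n(x)$. Suppose also that $x/n^{1/3}\to\gamma\in[0,\infty]$, and let $\Xi=\max\xi_j^2$. Given $|G+m|>y$, we have $\Xi=o_P(n^{1/3})$ if $\gamma<\gamma_*$, and $\Xi/w\to1$ in probability if $\gamma>\gamma_*$.*

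*Proof.* We may assume that $\gamma$ exists. We may also assume $\tilde y=y-\mu>0$, since otherwise $x\to0$ and the central limit theorem suffices. Fix a small $\epsilon>0$.

*No outlier.* If $\gamma<\infty$, apply Lemma 2(ii) with $a=m$ and $s=\epsilon b$. In the direction $(\sin\phi,\cos\phi)$, the circle $|v+m|=y$ has squared distance $y^2-2\mu y\cos\phi+O(\mu^2)$ from the origin. In that direction $\kappa=144r^3(3\cos\phi-\cos^3\phi)$. Radial integration gives
$$P(|G+m|>y,\ \Xi\le\epsilon b)\sim T_n^0(x).\tag{7}$$
If $\gamma=\infty$, Lemma 2(i) with $r=1/b$ bounds this probability by $e^{-b+o(b)}$. This is negligible, because $T_n^1=e^{-b/2+o(b)}$.

*Size of the outlier.* Conditioning on the largest coordinate and using the symmetry $\xi\mapsto-\xi$,
$$P(|G+m|>y,\ \Xi>\epsilon b)=n\int_{\epsilon b}^\infty\frac{e^{-s/2}}{(2\pi s)^{1/2}}\,P(|G'+a(s)|>y,\,B_s)\,ds.\tag{8}$$
Here $n'=n-1$ and $a(s)=\psi(\sqrt s)+m$, so $|a(s)|=s^2-4s+\mu+o(s)$. Put
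$$\ell_s=(\tilde y-s^2)_+,\qquad r_s=\min\Bigl\{\frac{\ell_s}{24n},\frac1{3s}\Bigr\},\qquad f(s)=\frac s2+r_s\ell_s-12nr_s^2 .$$
By Lemma 2(i), the integrand in (8) is at most $Cs^{-1/2}(1+r_s\ell_s)^{1/2}e^{-f(s)}$. Also $f(s)\ge s/2$.

Where $s\ell_s\le8n$, we have $f=s/2+\ell_s^2/(48n)$ and $f'=\frac12-s\ell_s/(12n)$. Elsewhere $f'\le-1/6$. So $f$ decreases on the interval where $s\ell_s>6n$, if there is one, and increases off it. The right end $\tilde w$ of that interval is the largest root of $\tilde w^2+6n/\tilde w=\tilde y$. With $\tilde q=n/\tilde w^3$,
$$f(\tilde w)=\frac{\tilde w}2+\frac{3n}{4\tilde w^2},\qquad f(0)-f(\tilde w)=\frac{\tilde w(1-12\tilde q)}{48\tilde q}.\tag{9}$$

For finite $\gamma$, the function $u\mapsto n^{-1/3}f(n^{1/3}u)$ converges locally uniformly. Moreover $\log T_n^0=-f(0)+o(n^{1/3})$ and, when $T_n^1$ is defined, $\log T_n^1=-f(\tilde w)+o(n^{1/3})$. If $\gamma<\gamma_*$, it follows that $f\ge f(0)+cn^{1/3}$ on $[\epsilon b,\infty)$. Then (8) and $T_n^1$ are negligible, and (7) completes the proof.

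Now let $\gamma\ge\gamma_*$, so that $\tilde w\sim w$. Consider the window $|s-\tilde w|\le\epsilon n/w^2$. For $s\ge\epsilon b$ outside it, with constants depending on $\epsilon$,
$$f(s)\ge f(\tilde w)+c|s-\tilde w|,\qquad r_s\ell_s\le C|s-\tilde w| .$$
The second bound follows from $\ell_s\le6n/\tilde w+2\tilde w|s-\tilde w|$. For finite $\gamma$, the first follows from the scaling limit and (9). For $\gamma=\infty$, the function $s(\tilde y-s^2)$ is concave and is much larger than $n$ at $s=\epsilon b$. Hence $|f'|\ge c$ outside the middle half of the window, which again gives the first bound. Since $n/w^2\to\infty$, the part of (8) outside the window is $o(nw^{-1/2}e^{-f(\tilde w)})$.

*The window.* Here $\ell=y-|a(s)|=\ell_s+4s+o(s)$ and $\ell_s=\{6+O(\epsilon)\}n/w$. With $r=\ell/(24n)$ we have $rs=\frac14+O(\epsilon)$, so Lemma 2(ii) applies.

A point with $|v+a(s)|>y$ at a fixed positive angle from $a(s)$ has $|v|\ge(1+c)\ell$. Such points are negligible because $\ell^2/n\to\infty$. The direction of $a(s)$ tends to $(0,1)$, so $e^{n\kappa}$ may be replaced by $e^{288nr^3}$. In polar coordinates about $-a$, with $a=a(s)$,
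$$\int_{|v+a|>y}\varphi=\int_y^\infty\frac{u}{24n}e^{-(u^2+|a|^2)/(48n)}I_0\Bigl(\frac{u|a|}{24n}\Bigr)du\sim\Bigl(\frac{12ny}{\pi|a|}\Bigr)^{1/2}\frac{e^{-\ell^2/(48n)}}{\ell}.$$
Also $s/2+\ell^2/(48n)=f(s)+s\ell_s/(6n)+o(1)$.

On the window $f''\asymp w^2/n$. The other factors vary on the scale $n/w^2$, which is much larger than $\sqrt n/w$, so Laplace's method applies. At $s=\tilde w$,
$$s\ell_s=6n,\qquad \frac{y}{|a|}\sim1+6q,\qquad 288nr^3=\frac{9q}2+o(1),\qquad f''\sim\frac{w^2(1-3q)}{6n}.$$
Therefore (8) is asymptotic to
$$n\Bigl\{\frac{2(1+6q)}{\pi w(1-3q)}\Bigr\}^{1/2}e^{9q/2-1-f(\tilde w)} .$$
As a function of $\tilde y$, $f(\tilde w)$ has derivative $1/(4\tilde w)$ and second derivative $O(1/n)$. Hence $f(\tilde w)=w/2+3n/(4w^2)-\mu/(4w)+o(1)$, and (8) is asymptotic to $T_n^1$ by Remark 1.

If $\gamma>\gamma_*$, the contribution without an outlier is negligible. If $\gamma=\gamma_*$, both terms are present in $T_n$. The statements about $\Xi$ follow because $\epsilon$ is arbitrary. ∎

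After the simplification in Remark 1, both terms of $T_n$ have logarithmic derivative $O(1/b)$ in $y$. Proposition 2 holds along every sequence, so in range (A)
$$F(y)\ge e^{-Cb},\qquad F(y-t)\le\{1+o(1)\}e^{Ct/b}F(y)\quad(0\le t\le n^{3/5}).\tag{10}$$

### 4.2 Range (A): from errors to residuals

We use three standard facts about a function $f$ of a standard Gaussian vector.

- **(G1)** If $f$ is 1-Lipschitz, then $P(f>\mathrm Ef+t)\le e^{-t^2/2}$ (Ledoux, 2001).
- **(G2)** $\operatorname{Var}f\le\mathrm E\|\nabla f\|^2$, and $\mathrm E|f-\mathrm Ef|\le(\pi/2)^{1/2}\,\mathrm E\|\nabla f\|$ (Pisier, 1986).
- **(G3)** A polynomial of degree $d$ satisfies $\mathrm Ef^4\le9^d(\mathrm Ef^2)^2$ (Janson, 1997). Consequently a centred polynomial is non-negative with probability at least $c_d>0$, and a non-negative polynomial is at least half its mean with probability at least $c_d$.

Write $\xi=\hat\xi+g$, where $\hat\xi=M\xi=\rho Z$ and $g=H\xi$. Then $Z$, $\rho$ and $g$ are independent. Define
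$$L=6\sum_jh_j(\xi_j,\ \xi_j^2-1),\qquad \tilde G=G-L+\Bigl(0,\ 3\sum_jh_j^2\Bigr)=G+m-L+o(1).$$
Since $g_j\sim N(0,h_j)$, direct expansion gives the exact identity
$$\mathrm E(\tilde G\mid\hat\xi)=\Psi(\hat\xi)=\bigl(\rho^3\Psi_1(Z),\ \rho^4\Psi_2(Z)+3n(\rho^2-1)^2\bigr).\tag{11}$$
By (G2) applied to $g$, $\mathrm E|\tilde G-\Psi(\hat\xi)|^2\le\mathrm E\|H\nabla\tilde G\|^2=O(k)$. Also $\mathrm E|L|^2=O(k)$ and $\rho^2=1+O_P(n^{-1/2})$. Hence
$$(24n)^{-1/2}\,\Psi(Z)\to N(0,I_2)\quad\text{in distribution}.\tag{12}$$

*Proof of Theorem 2.* Let $A=\{|G+m|>y\}$ and $F=F(y)$. Call two events *equivalent* if their symmetric difference has probability $o(F)$. We must show that $A$ is equivalent to $\{R(Z)>y\}$.

Let $\mathcal G$ be the event on which
$$\Bigl|\sum\xi_j\Bigr|+\Bigl|\sum(\xi_j^2-1)\Bigr|\le C\sqrt{nb},\qquad |G|\le Cb^2,\qquad \|\xi\|_4^4\le Cn,$$
$$\|\xi\|_6^6\le C(n+b^3),\qquad \sum\xi_j^2\,\mathbf 1\{|\xi_j|>\log n\}\le Cb .$$
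For any prescribed $C'$, a large enough $C$ gives $P(\mathcal G^c)\le e^{-C'b}$. For the bound on $G$ this is Proposition 2. The others follow from (G1), the last by using the norm of the vector $((|\xi_j|-\frac12\log n)_+)_j$. By (10), $\mathcal G^c$ is negligible.

Both $A$ and $\mathcal G$ depend only on the order statistics of $\xi$. Write $P_*$ and $\mathrm E_*$ for conditioning on order statistics in $\mathcal G$. Under $P_*$, the vector $\xi$ is a uniformly permuted fixed vector.

*Step 1: the correction $L$ is negligible.* We have $\mathrm E_*L=O(k\sqrt{b/n})$. The variance formula for a linear permutation statistic gives $\mathrm E_*|L-\mathrm E_*L|^2=O(k)$. So $P_*(|L|>\epsilon b)\to0$ uniformly, for each fixed $\epsilon>0$.

Coordinates with $|\xi_j|>\log n$ contribute $O(b)$ to $L$. For the rest we use the permutation martingale of Maurey (1979), revealing the $\xi_j$ in decreasing order of $h_j$. A transposition with a later position shows that the increments are at most $Ch_j\log^2n$. Azuma's inequality then gives, for $j$ above some constant $j_0$,
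$$P_*(|L|>jb)\le4\exp\{-cj^2b^2/(k\log^4n)\}.$$
On $\mathcal G$ we also have $|L|=o(n^{3/5})$. By (10),
$$P(|L|>\epsilon b,\ |G+m|>y-|L|-b)\le o(F)+CF\sum_{j\ge j_0}e^{Cj-cj^2b^2/(k\log^4n)}=o(F).$$
Use (10) again and let $\epsilon\downarrow0$. It follows that, for every $y'=y+o(b)$, both $\{|G+m|>y'\}$ and $\{|\tilde G|>y'\}$ are equivalent to $A$.

*Step 2: $A$ is almost determined by $Z$.* Let $\Pi$ project onto the span of $\hat\xi$ and the regressors, and put $N=\|\Pi\nabla G\|+\|\nabla L\|$. Outside an event of probability $e^{-cn}$ we have $\|\hat\xi\|\ge\max(\|g\|,\sqrt n/2)$. In that case
$$\|\Pi\nabla G\|\le2\|H\nabla G\|+2n^{-1/2}\Bigl|\sum\xi_j\psi'(\xi_j)\Bigr| .$$
The components of $\psi'(t)$ and $t\psi'(t)$ are linear combinations of $t$, $t^2-1$, $\psi_1(t)$ and $\psi_2(t)$. Their sums over the sample are therefore $O(b^2+\sqrt{nb})$ on $\mathcal G$.

For a uniformly permuted vector $a$ with mean $\bar a$, the identity $H\mathbf 1=\mathbf 1$ gives
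$$\mathrm E\|Ha\|^2=n\bar a^2+\frac{k-1}{n-1}\|a-\bar a\mathbf 1\|^2 .$$
Thus $\mathrm E_*\|H\nabla G\|^2\le C(b^4/n+b+k+kb^3/n)=o(b^2)$. Also $\mathrm E_*\|\nabla L\|^2=O(k)$. On the exceptional events we use $\mathrm EN^2=O(n)$ and the Cauchy–Schwarz inequality. Altogether,
$$\mathrm E(N\mathbf 1_A)=o(bF).\tag{13}$$

From now on let $\epsilon=\epsilon_n\to0$ so slowly that $\mathrm E(N\mathbf 1_A)=o(\epsilon bF)$ and $b/\sqrt n=o(\epsilon)$. Put
$$f=\min\{1,(|G+m|-y)_+/(\epsilon b)\}.$$
By (10), $\mathrm E|f-\mathbf 1_A|=o(F)$. Represent $\xi$ as $\|\eta\|Z/\sqrt n+g$, with $\eta\sim N(0,I_\nu)$ independent of $(Z,g)$. Applying (G2) to $(\eta,g)$ for fixed $Z$ gives
$$\mathrm E|f-\mathrm E(f\mid Z)|\le C\,\mathrm E(N\mathbf 1_A)/(\epsilon b)=o(F).$$
Hence $\mathrm E|\mathbf 1_A-P(A\mid Z)|=o(F)$. So $A$ is equivalent to the $Z$-measurable event $A^\circ=\{P(A\mid Z)>1/2\}$.

*Step 3: identification of $A^\circ$.* The event $B=\{|\rho^2-1|\le3n^{-1/2}\}$ is independent of $Z$ and has probability at least $1/2$. On $B$, (11) shows that $R(Z)>y$ implies $|\Psi(\hat\xi)|>y-\epsilon b$, and that $R(Z)\le y$ implies $|\Psi(\hat\xi)|\le y+\epsilon b$.

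Given $\hat\xi$, the component of $\tilde G-\Psi(\hat\xi)$ along $\Psi(\hat\xi)$ is a centred polynomial in $g$. By (G3), $|\tilde G|\ge|\Psi(\hat\xi)|$ with conditional probability at least $c$. Steps 1 and 2 now give
$$P(R(Z)>y,\ \text{not }A^\circ)\le C\,P(|\tilde G|>y-\epsilon b,\ \text{not }A^\circ)=o(F).$$

Conversely, fix $\hat\xi$ for which $B$ holds and $R(Z)\le y$. If $\mathrm E\{|\tilde G-\Psi(\hat\xi)|^2\mid\hat\xi\}\le\epsilon^2b^2/2$, then $|\tilde G|\le y+2\epsilon b$ with conditional probability at least $1/2$. Otherwise (G2) and (G3) show that $N\ge\|H\nabla\tilde G\|\ge\epsilon b/2$ with conditional probability at least $c$. Therefore
$$c\,P(A^\circ,\ R(Z)\le y)\le P(A^\circ,\ |\tilde G|\le y+2\epsilon b)+P(A^\circ,\ N\ge\epsilon b/2).$$
Both terms are $o(F)$, by Steps 1 and 2 and the choice of $\epsilon$. ∎

Together with Proposition 2, this proves Theorem 1 in range (A).

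### 4.3 Range (B)

Here $w\ge c\sqrt n$, $q\to0$ and $\mu/w\to0$. Put $t_i=n(w+2)/(w_i+2)$. By (1) and Proposition 1,
$$T_n\sim e^{-3n/(4w^2)}\sum_{i\in\mathcal I}\beta(t_i),\qquad (1-h_i)t_i=w+2-\frac{3w}{2n}+o(1).\tag{14}$$
For $t<t'$ in $[(1-\epsilon)w,(1+\epsilon)w]$, with $\epsilon$ small, (1) gives
$$c\,e^{-C(t'-t)}\le\beta(t')/\beta(t)\le Ce^{-(t'-t)/3}.\tag{15}$$
The indices with $h_i\le2k/n$ therefore give
$$T_n\ge c\,n\,\beta(w)\,e^{-Cwk/n}.\tag{16}$$

*Localisation.* Fix a small $\epsilon>0$. Let $A_i$ be the event that $R>y$ and
$$Z_i^2\ge(1-\epsilon)w,\qquad\langle Z,v_i\rangle^2\le(1+\epsilon)w,\qquad\max_{j\ne i}Z_j^2\le\epsilon w .$$
These events are disjoint, and $A_i$ is empty unless $h_i\le2\epsilon$. We claim that
$$P(R>y)=\sum_iP(A_i)+o(T_n).\tag{17}$$

Put $\epsilon'=\epsilon/3$ and fix an integer $l\ge2$. For a large constant $C_0$, Lemma 1(ii) and (16) allow us to assume $D^2\le C_0w$. We may also assume that every $\langle Z,v_j\rangle^2$, and the sum of squares of any $l$ coordinates, is at most $(1+\epsilon')w$. Indeed, each is bounded by a squared projection onto a subspace of dimension at most $l$. The beta law and a union bound make the exceptional probability at most $n^{C}\beta\{(1+\epsilon')w\}=o(T_n)$.

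Write $Z=z+d$ with $z$ typical and $\|d\|=D$. Let $\mathcal L$ index the $l$ largest $|d_j|$. Applying (2) to the other coordinates gives
$$R\le\sum_{j\in\mathcal L}Z_j^4+CC_0^2w^2/l+o(w^2).$$
For large $l$, the inequality $R>y\ge w^2$ forces $\sum_{\mathcal L}Z_j^4\ge(1-\epsilon')w^2$. Then some $Z_i^2\ge(1-2\epsilon')w$, and every other $Z_j^2\le3\epsilon'w$. This proves (17).

*A dominating bound.* Apply Lemma 1(i) with $v=v_i$, taking the positive sign by symmetry. Write $h=h_i$ and $\zeta=Z_i^2=(1-h)s$. Then
$$\Psi(Z)=\Bigl(2\zeta^{3/2},\ \zeta^2-6s+\frac{3s^2}n\Bigr)+\Delta,\qquad\Delta=\Phi(\sigma Z'+\sqrt s\,a_i)-(0,3n\sigma^4).\tag{18}$$
Now write $Z'=z+d$, with $z$ a nearest typical point for the augmented design and $D=\|d\|$. On $A_i$ we have $\|\sigma d\|_\infty^2\le C\epsilon w$. By (2) and $\sqrt n\le Cw$,
$$|\Delta|/w\le C_\epsilon+C\epsilon D^2+C\omega_i,\qquad\omega_i=(nh/w)^{1/2}+wh^2,$$
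where $C$ does not depend on $\epsilon$. We have $\omega_i\to0$ uniformly on $\mathcal I$, and $\omega_i\le C_\epsilon+C\epsilon wh$ whenever $h\le2\epsilon$.

On $A_i$ we also have $w^2<R\le\zeta^2+Cw+|\Delta|$, so $\zeta\ge w-C-|\Delta|/w$. Hence $s\ge t_i-C_\epsilon-C\epsilon D^2$ if $i\in\mathcal I$, and $s\ge w+wh/2-C_\epsilon-C\epsilon D^2$ otherwise. By (15),
$$P(A_i\mid Z')\le C_\epsilon\,e^{C\epsilon D^2}\times\begin{cases}\beta(t_i),&i\in\mathcal I,\\ \beta(w)e^{-wh_i/6},&i\notin\mathcal I.\end{cases}\tag{19}$$
For small $\epsilon$, the factor $e^{C\epsilon D^2}$ is bounded in $L^2$. By (16), the $o(n)$ indices outside $\mathcal I$ contribute $o(T_n)$.

*The limit.* Let $i\in\mathcal I$ and suppose $D$ is bounded. Then $\Psi(Z')=O(\sqrt n)$, and (2) gives $\Delta=\Psi(Z')+o(w)$ uniformly for $s\le(1+\epsilon)w$. The condition on $\max_{j\ne i}Z_j^2$ holds automatically. For $\zeta\ge(1-\epsilon)w$, (18) gives
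$$R=\zeta^2-4\zeta+3\zeta^2/n+\Psi_2(Z')+o(w).$$
Compare this with $y=w^2+6n/w$ and use (14). The event $A_i$ lies between two events of the form
$$t_i+\frac{3n}{w^2}-\frac{\Psi_2(Z')}{2w}+o(1)<s\le(1+\epsilon)w .$$
The displacement from $t_i$ is $O(\sqrt n/w)+o(1)$, so its product with $t_i/n$ tends to zero. By (1),
$$\frac{P(A_i\mid Z')}{\beta(t_i)}=\exp\Bigl\{\frac{\Psi_2(Z')}{4w}-\frac{3n}{2w^2}\Bigr\}+o(1).$$
The variable $D$ is tight, the ratio is uniformly integrable by (19), and (12) applies to $Z'$. Taking expectations gives $P(A_i)\sim e^{-3n/(4w^2)}\beta(t_i)$, uniformly on $\mathcal I$. With (14) and (17), this proves Theorem 1 in range (B).

### 4.4 Range (C)

Put $U=Z/\sqrt n$. Now $R>y$ forces $p_4(U)\to1$, so exactly one $U_i^2$ tends to one. Let $A_i=\{R>y,\ U_i^2>1/2\}$. By symmetry we take $U_i>0$.

*Indices in $\mathcal I$.* Write $U=tu^*+\sigma W$, with $u^*$ from Proposition 1 and $W\perp u^*$ a unit vector. On $A_i$, $\sigma\to0$ uniformly. Let $K'=np_4(W)\in[1,n]$. Lemma 1(ii) for the augmented design gives $K'\le C(1+D^2)$, and so
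$$\mathrm E\,e^{cK'}\le C.\tag{20}$$
Put $L_3=\sum u_j^{*2}W_j$ and $L_4=\sum u_j^{*3}W_j$. We have $|W_i|\le\|u^*-v_i\|=O(n^{-3/4})$ and $\sum_{j\ne i}u_j^{*2}=o(n^{-1/2})$. Hence $L_3=o(1)$ and $\sum u_j^{*2}W_j^2=o(K'/n)$. Stationarity in (4) gives $L_4=O(1/n)$. Finally,
$$\sigma^3\Bigl|\sum u_j^*W_j^3\Bigr|\le\sigma^2\sum u_j^{*2}W_j^2+\sigma^4K'/n .$$
So, uniformly in $W$ as $\sigma\to0$,
$$p_4(U)=t^4p_4(u^*)+4\sigma L_4+o(\sigma^2K'/n),\qquad p_3(U)=t^3p_3(u^*)+3\sigma L_3+o(\sigma^2).$$

Insert these in (4). The terms linear in $\sigma$ cancel by stationarity. The gradient of $\chi_n$ at $(p_3(u^*),p_4(u^*))$ tends to $(4,-2)$, and $n^2p_4(u^*)=R_i+n+o(n)$. Thus $R=R_it^4-4n\sigma^2+o(n\sigma^2K')$, that is,
$$R_i^{1/2}-R^{1/2}=(R_i^{1/2}+2)\,\sigma^2\{1+o(K'/n)\}.$$
In this range $y^{1/2}=w+O(1/n)$ and $dy^{1/2}/dw=1+O(n^{-2})$. So $A_i$ lies between two events of the form
$$\sigma^2<\varepsilon_i\{1+o(K'/n)\},\qquad\varepsilon_i=\frac{w_i-w}{w_i+2}.$$
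Since $\sigma$ is independent of $W$, (1) and (20) give, uniformly on $\mathcal I$,
$$P(A_i)=\{1+o(1)\}\Bigl(\frac2{\pi n}\Bigr)^{1/2}(\varepsilon_i)_+^{(\nu-1)/2}.$$
These probabilities sum to $\{1+o(1)\}T_n$.

*Other indices.* Write $U=tv_i+\sigma W$ and again $K'=np_4(W)$. On $A_i$ both $h_i$ and $\sigma$ tend to zero, and
$$p_4(U)\le(1-h_i)^2t^4+8h_i^2+8\sigma^4K'/n .$$
Using (4), $R>w^2$ and $nh_i\to\infty$, we obtain
$$\sigma^2\{1-o(K'/n)\}\le1-w/n-h_i/2 .$$
The right side is at most $\varepsilon_j$ for each of the at least $n/2$ indices with $h_j\le2k/n$. Hence $P(A_i)\le CT_n/n$, and the indices outside $\mathcal I$ contribute $o(1)\,T_n$.

These bounds did not use $x<J_n^+$. At $x=\max_{\mathcal I}J_i$ we have $T_n=0$, so $P(\mathrm{JB}_n>x)=0$ and $J_n^+=\max_{\mathcal I}J_i$. This completes the proof of Theorem 1. ∎

**Remark 2.** For $k=1$ and $x$ close to $J_n^+$, the formula gives $\varepsilon_i=6(J_n^+-x)/[n^3\{1-4/n+o(1/n)\}]$. This agrees, including the $1/n$ term, with the exact Hessian in Proposition 2 of Lawford (2026).

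## 5 The $p$-values of $\mathrm{JB}_n$

In the three corollaries, $k=o(\sqrt n)$.

**Corollary 1 (Range of the chi-squared approximation).** *We have $\sup_{0\le x\le x_n}|e^{x/2}P(\mathrm{JB}_n>x)-1|\to0$ if and only if $x_n=o(n^{1/3})$ and $\mu^2x_n=o(n)$.*

*Proof.* The quantity $e^{x/2}T_n^0(x)$ is the average over $\phi$ of the hyperbolic cosine of the exponent in $T_n^0$. Both terms of that exponent have the sign of $\cos\phi$. So the average tends to one exactly when both coefficients tend to zero. For necessity, apply this at $x=\min(x_n,n^{1/3})$. ∎

**Corollary 2 (Samples that reject).** *Let $x<J_n^+$ and $x/n^{1/3}\to\gamma\in[0,\infty]$, and condition on $\mathrm{JB}_n>x$.*

*(i) If $\gamma<\gamma_*$, then $\max Z_j^2=o_P(n^{1/3})$.*

*(ii) If $\gamma>\gamma_*$, then $\max Z_j^2/w\to1$ in probability.*

*(iii) In range (B), the law of the index of the largest $|Z_i|$ is within total variation $o(1)$ of the law with weights proportional to $\exp[-nwh_i/\{2(n-w)\}]$.*

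*Proof.* The conditioning does not affect $\rho$ or $g$, so $\rho\to1$ and $\|g\|_\infty=O_P(\sqrt{\log n})$. In range (A), parts (i) and (ii) therefore follow from Theorem 2 and Proposition 2. In ranges (B) and (C), part (ii) follows from the definitions of the $A_i$. For (iii), (14) gives $t_i=t_0+wh_i+o(1)$ on $\mathcal I$, with a common $t_0=w+O(1)$. Apply (1), and note that the other indices are negligible under both laws. ∎

The largest residual thus accounts for a fraction $w^2/y=1/(1+6q)$ of $R$ above the transition. This fraction jumps from $0$ to $2/3$ at $\gamma_*$. By (iii), spurious outliers favour observations of low leverage.

**Corollary 3 (Fixed alternatives).** *Suppose that under some alternative $\mathrm{JB}_n/n\to\lambda\in(0,\infty)$ in probability. Then the exact Gaussian $p$-value $\hat p_n$ satisfies*
$$-n^{-1/2}\log\hat p_n\to\tfrac12(24\lambda)^{1/4}\quad\text{in probability}.$$
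*In particular, the exact Bahadur slope of the test is zero.*

*Proof.* For $x\sim\lambda n$ we have $w\sim(24\lambda)^{1/4}\sqrt n$ and $\log T_n^1\sim-w/2$. ∎

The nominal $p$-value, by contrast, decays exponentially in $n$. For $n=1000$, $k=1$ and $x=500$, the formula gives $T_n\approx3.5\times10^{-12}$, whereas $e^{-x/2}\approx2.7\times10^{-109}$.

**Remark 3 (The order $\sqrt n$ is sharp).** Take an intercept and $k-1$ dummies for single observations, with $k\sim\lambda\sqrt n$, and put $n'=n-k+1$. Then $S_n=(n/n')^{1/2}S_{n'}$ and $K_n=(n/n')K_{n'}$, where $S_{n'}$ and $K_{n'}$ are one-sample statistics. By (12), $\mathrm{JB}_n$ converges to a noncentral $\chi_2^2$ law with parameter $\vartheta=3\lambda^2/8$. Its tail has slope $-\frac12e^{-\vartheta/2}$ at zero. But $T_n(x)\to e^{-x/2}I_0(\sqrt{\vartheta x})$, which has slope $-\frac12(1-\vartheta/2)$. So both the central chi-squared limit and the conclusion of Theorem 1 fail.

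With many regressors, $\nu$, $\mu$ and the endpoint still determine the logarithm of the far tail. The proof follows the principle that the tail of a norm on a sphere is governed by its maximum (Litvak et al., 1998).

**Theorem 3 (Many regressors).** *Fix $\delta>0$. Consider any sequence of designs with an intercept and $k\le(1-\delta)n$, and put $y^+=(24nJ_n^+)^{1/2}$. If $(y-\mu)/n^{2/3}\to\infty$ and $y\le(1-\delta)y^+$, then*
$$\log P(\mathrm{JB}_n>x)\sim\frac{n-k}2\log\Bigl\{1-\Bigl(\frac{y-\mu}{y^+}\Bigr)^{1/2}\Bigr\}.$$

*Proof.* Some $h_i\le1-\delta$, so $y^+\sim\max_\Omega p_4\asymp n^2$. Also $\mu=O(n)$. Put $t=n\{(y-\mu)/y^+\}^{1/2}$, so that $t/n^{1/3}\to\infty$. Let $z$ be typical, let $z^\dagger\in\Omega$ be orthogonal to $z$, and let $s\le\min(2t,n)$. By (3),
$$\Psi\bigl\{(1-s/n)^{1/2}z+(s/n)^{1/2}z^\dagger\bigr\}=\bigl(0,\ \mu+(s/n)^2p_4(z^\dagger)\bigr)+o(t^2).\tag{21}$$
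Take $z$ nearest to $Z$. Then $R>y$ forces $n\sin^2\alpha>(1-\epsilon)t$, and Lemma 1(ii) gives $P(R>y)\le\beta\{(1-\epsilon)t\}$.

For the lower bound, let $z^\dagger$ maximise $p_4$ and apply Lemma 1(i) in that direction. Augmenting the design changes $\mu$ by $O(1)$, so (21) holds with $z=Z'$ whenever $Z'$ is typical for the augmented design. Hence
$$P(R>y)\ge\tfrac12\bigl[\beta\{(1+\epsilon)t\}-\beta\{(1+2\epsilon)t\}\bigr].$$
Use (1) and let $\epsilon\downarrow0$. ∎

## 6 Discussion and open problems

The exact law of $\mathrm{JB}_n$ depends on the full orientation of the residual space. For $k=o(\sqrt n)$, its tail depends to relative error $o(1)$ only on the leverages, except near the endpoint, where the heights $J_i$ are needed. This settles the asymptotic tail problem for these designs. It does not give an exact representation of the kind Lawford (2026) obtains for $k=1$.

**Open problem 1 (Numerical accuracy).** Theorem 1 gives no rate, and it does not replace simulated tables at conventional levels. For example, at $n=75$ and the simulated 99% point $12.58$, the term $T_n^0$ exceeds one. Find a uniform approximation with explicit error bounds that is accurate for moderate $n$.

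**Open problem 2 (Sharp tails with many regressors).** Sharpen Theorem 3 to relative error $o(1)$. When $k$ is proportional to $n$, the maxima of $\mathrm{JB}_n$ need not lie near single-observation directions, so the sum in (5) must be replaced.
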